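\documentclass{article}
\usepackage{natbib,amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\core}{\operatorname{core}}
\newcommand{\pin}{\mathsf{in}}
\newcommand{\pout}{\mathsf{out}}

\title{Reasoning about Reversible Actions:\\
Generation with Rational Constraints in Free Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
White's logic of unreliable actions reasons from equations between outcomes,
and raises the abductive problem of finding such equations. For reversible
actions, plans are elements of a free group, and the consequences of a set of
equations form the subgroup which they generate. We prove that one can decide
whether finitely many unknowns in a free group can be chosen so that given words
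in them lie in given rational sets, while the unknowns, taken all together,
generate a given finitely generated subgroup. Consequently one can decide, in
every finite rank, whether the automorphic orbit of an element meets a given
rational set. This extends from rank two to all ranks the solutions of the mixed
orbit problem and of the problem of recognising potentially positive words.
We do not treat a general generation predicate for subsets of the unknowns.
\end{abstract}

\tableofcontents

\section{Introduction}
\subsection{Background}

This paper gives an algorithm for finding equations between the outcomes of
actions. \citet{white} develops a logic in which actions may fail and in which
contexts are sets of such equations. He ends with an example from
\citet{davidson}, and remarks that the reasoning in it is probably abductive:
one starts from what happened, and looks for hypotheses which would account for
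it. He suggests proof search for this. A search will find an explanation when
there is one. The difficulty is to recognise when there is none.

We study this problem for \emph{reversible} actions: in White's terms, actions
which are monic and whose quasi-inverses are also available as actions. The shape
of the explanation is given, the plans occurring in it are unknown, and the
admissible plans are specified by finite automata.
Theorem~\ref{thm:decide} decides whether the plans can be chosen so that the
resulting equations have prescribed consequences.

There is also an algebraic reason for studying the problem. In its simplest form
it asks for elements $x_1,\dots,x_r$ of a free group $F$ with
\begin{equation}\label{eq:problem}
u_i(x_1,\dots,x_r)\in R_i\quad(1\le i\le m),
\qquad \langle x_1,\dots,x_r\rangle=H,
\end{equation}
where the $u_i$ are words in the unknowns, the $R_i$ are rational subsets, and
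$H$ is a finitely generated subgroup. Without the last requirement this is
decidable, by the theorem of \citet{makanin} and its extension to rational
constraints by \citet{dgh}. The last requirement is of a different kind. In
rank two Nielsen's commutator test describes the bases by equations, but in
higher rank they are not even first-order definable \citep{km}.

Several cases of \eqref{eq:problem} have been solved. Take $H=F$. When every
$R_i$ is $\{1\}$, it asks whether a finitely presented group maps onto $F$,
which was decided by \citet{razborov}. When $r$ is the rank of $F$, it asks for
an automorphism taking each $u_i$ into $R_i$. \citet{whitehead} treated
singletons $R_i$. \citet{sw}, whose work is the closest to ours, showed that in
rank two one can decide whether the orbit of a word meets a rational set. This
includes the \emph{mixed orbit problem}, where the set is a finitely generated
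subgroup, and the recognition of \emph{potentially positive} words, where it is
the set of positive words; for the latter see also \citet{goldstein} and
\citet{lee}. In arbitrary rank, \citet{cg} decide whether a finitely generated
subgroup contains a primitive element. We know of no earlier solution of either
full problem in rank three or more. Both follow from
Corollary~\ref{cor:orbit}.

Our proof combines the foldings of \citet{stallings} with methods from the
theory of word equations. We borrow the principal solutions of \citet{lentin},
the lemma of \citet{pr} on factors which cross a cut, and the factorisations at
varying scales of \citet{plandowski}, in the form with involution used by
\citet{dgh}. Reducing exponents by linear equations is also standard
\citep{kp}. What has to be added is a proof that the shortenings can be made
without losing generation. For exponents this needs the theory of addition and
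divisibility, which \citet{dmv} used for the related problem of rigid
$E$-unification with one unary function symbol.

\subsection{Plans and Possible Worlds}

Fix a finite set $\Sigma$ of actions. A \emph{frame} is a set of possible worlds
with a partial injection for each $a\in\Sigma$. The letter $\bar a$ denotes the
inverse partial injection. A \emph{plan} is a reduced word over
$\Sigma^\pm=\Sigma\cup\bar\Sigma$, and we identify plans with the elements of
the free group $F$ on $\Sigma$. Following White, $p\cdot w\bumpeq q$ says that
the plan $w$ succeeds at the world $p$ and has outcome $q$. This partial equality
is the only part of his system which we need.

Graphs are finite and connected. Each edge $e$ has an origin $\iota e$, a
terminus $\tau e$, and a reverse $\bar e\ne e$.

\begin{definition}
A \emph{scenario} is a graph $X$. An \emph{assignment} $\sigma$ gives an element
of $F$ to each edge, with $\sigma(\bar e)=\sigma(e)^{-1}$, and is extended to
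paths by multiplication. Its \emph{hypotheses} are the equations
$\iota e\cdot\sigma(e)\bumpeq\tau e$, in which the vertices are variables for
worlds. Put
\[
C_\sigma(p,q)=\{\sigma(u)\mid u\text{ is a path from }p\text{ to }q\}.
\]
\end{definition}

\begin{lemma}\label{lem:entail}
The hypotheses of $\sigma$ entail $p\cdot w\bumpeq q$ in all frames iff
$w\in C_\sigma(p,q)$.
\end{lemma}
\begin{proof}
The word read along a path from $p$ to $q$ succeeds at $p$ with outcome $q$, and
deleting a factor $a\bar a$ or $\bar aa$ preserves this. Conversely, let $F$ act
on the right cosets of $C_\sigma(p,p)$, and interpret each vertex $v$ as the
coset $C_\sigma(p,v)$. The hypotheses hold, and $p\cdot w\bumpeq q$ holds only
if $w\in C_\sigma(p,q)$.
\end{proof}

A subset of $F$ is \emph{rational} if its reduced words form a regular language;
it is given by an automaton. By \citet{benois}, this is effectively equivalent to
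being the image in $F$ of an arbitrary regular language. In particular finitely
generated subgroups, their complements, and the sets $C_\sigma(p,q)$ are
effectively rational. Every reduced word $w$ is uniquely $vw_0\bar v$ with $w_0$
cyclically reduced, and we write $\core w=w_0$.

\begin{definition}\label{def:condition}
A \emph{condition} on a scenario is a Boolean combination of statements about
$\sigma$ of the following forms, where $R$ is rational:
\begin{enumerate}
\item $\sigma(u)\in R$, for a path $u$;
\item $\core\sigma(u)\in R$, for a closed path $u$;
\item $C_\sigma(p,q)\cap R\ne\emptyset$;
\item the group $C_\sigma(p,p)$ has rank $r$.
\end{enumerate}
\end{definition}

The first two forms restrict the plans, and the last two restrict the
consequences. Problem~\eqref{eq:problem} is a condition on a scenario with one
vertex $o$: we require $C_\sigma(o,o)$ to contain each generator of $H$ and to
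miss $F\setminus H$.

\section{Systems and their Solutions}
\subsection{Outline}

We shall compute a bound on the lengths in some satisfying assignment. The
cancellations in the words $\sigma(u)$ are described by boundedly many word
equations. The two sides of each equation start at the same vertex, so
identifying them is a folding, and it does not change the consequences. We
perform these foldings first. In the result every factor has an occurrence
across the seam of an equation, and this lets us shorten it in
Section~\ref{sec:shorten}. The remaining foldings no longer interact with the
equations, and Section~\ref{sec:fold} shortens them by a finite-state argument.

\subsubsection{Notation}

Paths are words in the edges, and $\bar w$ is the formal inverse of the word $w$.
A nonempty reduced word is never equal to its inverse. A \emph{map}
$\rho:G\to D$ of graphs sends vertices to vertices and edges to paths, respecting
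endpoints and reversal. It is extended to paths by concatenation,
\emph{without cancellation}. We put $|\rho|=\sum_e|\rho(e)|$, and call $\rho$
\emph{full} if it is surjective on fundamental groups. Composites of full maps
are full. A \emph{folding} identifies two edges $e$ and $f\ne\bar e$ with a common
origin, and is full \citep{stallings}.

A \emph{labelling} is an assignment all of whose values are nonempty. For a
labelling $\lambda$ of $D$ and a full map $\rho:G\to D$ we have
\begin{equation}\label{eq:full}
C_{\lambda\rho}(p,q)=C_\lambda(\rho p,\rho q).
\end{equation}

A morphism $\mu$ from $(\Sigma^\pm)^*$ to a finite monoid $M$ is \emph{adequate}
if $\mu(w)$ determines whether $w$ is empty, whether it is reduced, its first and
last letters, and $\mu(\bar w)$. Finitely many regular languages can effectively
be recognised by one adequate morphism: take a product $\mu_0$ of recognising
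morphisms which records the first three items, and pass to
$w\mapsto(\mu_0(w),\mu_0(\bar w))$, with the opposite multiplication in the second
coordinate. In an expression $\mu\lambda(w)$, the labels along $w$ are
concatenated without cancellation.

\subsection{From Scenarios to Systems}

\begin{definition}
A \emph{system} is a graph $G$ with a set of \emph{equations} $e=fg$, where $e$
is an edge and $fg$ is a path of two edges with the same endpoints as $e$. With
$e=fg$ we always include $\bar e=\bar g\bar f$. The system has \emph{size at most
$n$} if it has at most $n$ edges, counting reverses, and at most $n$ equations.

A \emph{solution} in a graph $D$ is a map $\rho:G\to D$ such that each
$W_e=\rho(e)$ is nonempty and reduced, and $W_e=W_fW_g$ letter for letter for
each equation. Thus a labelling which satisfies the equations is a solution in
the one-vertex graph with edges $\Sigma^\pm$.
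\end{definition}

\begin{lemma}\label{lem:system}
Given a scenario $X$ and paths $u_1,\dots,u_m$, one can compute $n\ge1$ with the
following property. For every assignment $\sigma$ there are a system $G$ of size
at most $n$, a labelling $s$ which solves it, and a map $j:X\to G$ sending edges
to paths of length at most one, such that $\sigma=sj$ and
\begin{enumerate}
\item $C_\sigma(p,q)=C_s(jp,jq)$, and $\rho j$ is full for every full solution
$\rho$;
\item if $\mu$ is adequate, and $s'$ is a labelling which solves the system with
$\mu s'=\mu s$, then $\sigma'=s'j$ satisfies
$\mu(\sigma'(u_i))=\mu(\sigma(u_i))$, and, for closed $u_i$,
$\mu(\core\sigma'(u_i))=\mu(\core\sigma(u_i))$.
\end{enumerate}
\end{lemma}
\begin{proof}
Start with $X$, labelled by $\sigma$, and allow empty labels for the moment. Two
consecutive edges $e_1,e_2$ have labels $x\bar y$ and $y\bar z$ with $x\bar z$
reduced. Add a new vertex, with edges into it from $\iota e_1$, $\iota e_2$ and
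$\tau e_2$, labelled by and named $x$, $y$ and $z$. Add an edge $e_3$ from
$\iota e_1$ to $\tau e_2$ labelled $x\bar z$, and the equations
\[
e_1=x\bar y,\qquad e_2=y\bar z,\qquad e_3=x\bar z.
\]
Modulo the equations, $e_3$ is homotopic to $e_1e_2$, and every passage through
the new vertex can be removed from a path. By repeating this we get, for each
nonempty $u_i$, an edge $d_i$ which is homotopic to $u_i$ modulo the equations
and is labelled $\sigma(u_i)$.

If $u_i$ is closed, write this label as $vw\bar v$ with $w$ its core. Add a
vertex, an edge $v$ into it from $\iota d_i$, a loop $w$ at it, an edge $f$
parallel to $v$ and labelled $vw$, and the equations $f=vw$ and $d_i=f\bar v$.
Passages through this vertex are homotopic to powers of $d_i$.

Now contract the edges with empty labels, deleting those which are loops. An
equation which involved such an edge either becomes trivial, or equates two edges
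with the same endpoints and the same nonempty label. These edges are not mutually
reverse, and we identify them. Let $G$ be the result, and $j$ the evident map.

Every path of $G$ from $jp$ to $jq$ is homotopic, modulo the equations, to the
image of a path from $p$ to $q$. This proves~1. For~2, pull $s'$ back to the graph
before contraction, giving empty labels to the contracted edges. Then
$\sigma'(u_i)$ is the reduced word $s'(d_i)$. If $u_i$ is closed, this word is
$s'(v)s'(w)\overline{s'(v)}$, and $s'(w)$ is cyclically reduced by adequacy.
\end{proof}

\subsection{Tight Solutions}

Fix a solution. A \emph{segment} is an interval of consecutive letters in one of
the words $W_e$. An equation $e=fg$ matches each segment of $W_f$ or $W_g$ with a
segment of $W_e$. Passing from either to the other is a \emph{transfer}, and two
segments are \emph{linked} if a chain of transfers joins them. Linked segments
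spell the same word. The \emph{seam} of the equation is the point of $W_e$ between
$W_f$ and $W_g$. A segment \emph{straddles} if it has a seam in its interior.

\begin{definition}
A solution is \emph{tight} if every segment of length two is linked to one which
straddles.
\end{definition}

\begin{lemma}\label{lem:straddle}
In a tight solution, every segment of length at least two is linked to one which
straddles.
\end{lemma}
\begin{proof}
Take a chain of transfers which carries its first two letters onto a seam. The
whole segment can follow each transfer, unless it straddles the seam of the
equation being used. If it follows them all, it straddles at the end.
\end{proof}

\begin{lemma}\label{lem:hull}
Every solution $\rho:G\to D$ of a system of size at most $n$ factors as
$\kappa\rho_0$, where $\rho_0$ is a tight full solution in a graph $D_0$ with at
most $n$ edges, and $\kappa$ sends each edge to a nonempty factor of some $W_e$.
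In particular $|\rho_0|\le|\rho|$.
\end{lemma}
\begin{proof}
Subdivide each edge $e$ of $G$ into $|W_e|$ edges, and identify the linked
letters. Call the quotient $D_1$. The two sides of an equation have the same
origin, so these identifications, made from left to right, are foldings. Hence
$G\to D_1$ is a full solution through which $\rho$ factors.

Call an interior point of $W_e$ \emph{idle} if the segment of length two centred
on it is not linked to one which straddles. An equation matches an idle point
only with another idle point, and it also matches their left letters and their
right letters. So the image of an idle point comes only from idle points, and it
has at most two outgoing edges. It has exactly two, because $W_e$ is reduced.
Every other interior point is identified with a seam, and hence with a vertex
of $G$.

Erase the images of the idle points, merging the edges which meet there. This
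gives $D_0$, $\rho_0$ and $\kappa$. The interior points of the paths $\rho_0(e)$
are the old non-idle points, and the same transfers carry them to seams, so
$\rho_0$ is tight. It is still full. Finally $D_0$ has no more vertices than $G$,
and its fundamental group has no greater rank, so it has no more edges.
\end{proof}

\section{Shortening Tight Solutions}\label{sec:shorten}

Throughout this section $\rho:G\to D$ is a tight full solution of a system of
size at most $n$. We also fix a morphism $\theta$ from words in the edges of $D$
to a monoid with at most $c$ elements. We assume that $\theta(w)$ determines
whether $w$ is a nonempty reduced path and, if it is, its endpoints.

\begin{definition}
A \emph{shortening} of $\rho$ is a full solution $\rho':G\to D$ which agrees with
$\rho$ on vertices, with $\theta\rho'=\theta\rho$ and $|\rho'|<|\rho|$. It need
not be tight.
\end{definition}

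\subsection{Blocks}

Choose $\ell\ge1$ and a set of words of length $2\ell$, closed under inversion,
which we call \emph{anchors}. A \emph{mark} of $W_e$ is the midpoint of an
occurrence of an anchor. The edge $e$ is \emph{long} if $W_e$ has a mark, and
\emph{short} otherwise. A \emph{block} is a segment between consecutive marks. Its
\emph{collared} form is obtained by adding $\ell$ letters on each side. Whether a
segment is a collared block depends only on the word which it spells.

Let $B$ be the set of classes of blocks, two blocks being in the same class if
their collared forms are linked. We use $B$ as an alphabet. It inherits an
involution, and we write $h(b)$ for the word spelled by the blocks in $b$. Cutting
at the marks gives, for long $e$,
\[
W_e=\alpha_e\,h(Y_e)\,\omega_e,\qquad Y_e\in B^*,
\]
with $Y_{\bar e}=\overline{Y_e}$ and $\alpha_{\bar e}=\overline{\omega_e}$. For
short $e$ we let $Y_e$ be empty.

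\begin{lemma}\label{lem:blocks}
For each equation $e=fg$ with $e$ long there is a word $\gamma$ with
$Y_e=Y_f\gamma Y_g$. Its length is at most one more than the number of marks at
distance less than $\ell$ from the seam. Every letter of $B$ occurs in one of
these words $\gamma$. Any two occurrences of a letter in the words $Y_e$ are
joined by a chain of transfers, each between an occurrence in some $Y_f$ or $Y_g$
and the matching occurrence in $Y_f\gamma Y_g$.
\end{lemma}
\begin{proof}
The marks of $W_e$ are, in order, those of $W_f$, those at distance less than
$\ell$ from the seam, and those of $W_g$. So $\gamma$ lists the blocks whose
collared forms straddle this seam. Every class contains such a block, by
Lemma~\ref{lem:straddle}. The last assertion is the definition of $B$.
\end{proof}

The next lemma rebuilds a solution, and gives a test for its fullness. The test
interprets the new solution in a frame, as in Lemma~\ref{lem:entail}.

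\begin{lemma}\label{lem:rebuild}
Let $Z_e$ be words in the edges of $D$, empty for short $e$, with
$Z_{\bar e}=\overline{Z_e}$. Suppose that, for long $e$, we have
$\theta(\alpha_eZ_e\omega_e)=\theta(W_e)$, and $Z_e=Z_fh(\gamma)Z_g$ for each
equation $e=fg$. Put $W'_e=\alpha_eZ_e\omega_e$ for long $e$, and $W'_e=W_e$ for
short $e$. These words define a solution $\rho'$ which agrees with $\rho$ on
vertices and has $\theta\rho'=\theta\rho$.

Moreover the free group on the edges of $D$ acts on a set, with elements $q_v$
indexed by the vertices of $G$, so that:
\begin{enumerate}
\item $q_{\iota e}W'_e=q_{\tau e}$ for all $e$.
\item For long $e$, let the \emph{state} after a prefix $z$ of $Z_e$ be
$q_{\iota e}\alpha_ez$. If $e=fg$ and $f$ is long, matching points of $Z_f$ and
$Z_e$ have the same state. The same holds for $g$.
\item If $q_{\iota e}W_e=q_{\tau e}$ for all long $e$, then $\rho'$ is full.
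\end{enumerate}
\end{lemma}
\begin{proof}
Consider an equation $e=fg$. If $f$ and $g$ are long, then $\alpha_e=\alpha_f$,
$\omega_e=\omega_g$ and $h(\gamma)=\omega_f\alpha_g$. If only $f$ is long, then
$\alpha_e=\alpha_f$ and $h(\gamma)\omega_e=\omega_fW_g$; the case where only $g$
is long is symmetric. If both are short, then $W'_e=W_e$. In all cases
$W'_e=W'_fW'_g$. By the assumption on $\theta$, each $W'_e$ is a nonempty reduced
path with the right endpoints.

Fix a vertex $o$ of $G$, and let $H'$ be the image of $\pi_1(G,o)$ under $\rho'$.
We use the action on the right cosets of $H'$, with $q_v=H'\rho'(w)$ for any path
$w$ from $o$ to $v$. This gives~1. For $f$, part~2 holds because
$\iota f=\iota e$ and $\alpha_f=\alpha_e$. For $g$, use~1 to compute the state
backwards from $q_{\tau e}$, and note that $\tau g=\tau e$ and
$\omega_g=\omega_e$. Under the hypothesis of~3, the image of $\pi_1(G,o)$ under
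$\rho$ fixes $q_o$, and so lies in $H'$. Since $\rho$ is full, so is $\rho'$.
\end{proof}

\subsection{Powers}

We use the theorem of \citet{beltyukov} and \citet{lipshitz} that the existential
theory of $(\mathbb Z,0,1,+,<,\mid)$, where $\mid$ is divisibility, is decidable.
The following consequence is an instance of an argument of \citet{vj}.

\begin{lemma}\label{lem:dickson}
Given an existential formula of this language which defines
$S\subseteq\mathbb N^t$, one can compute a finite $S_0\subseteq S$ such that every
member of $S$ is componentwise above a member of $S_0$.
\end{lemma}
\begin{proof}
Start with $S_0$ empty. It is an existential statement that some member of $S$ is
above no member of $S_0$. While this statement is true, search for such a member
and add it. The process stops by Dickson's lemma.
\end{proof}

\begin{proposition}\label{prop:powers}
One can compute $k$ from $n$ and $c$ such that, if some $W_e$ contains the $k$th
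power of a nonempty word, then $\rho$ has a shortening.
\end{proposition}
\begin{proof}
We fix $k\ge4$ in the course of the proof. Suppose that $w^k$ occurs. We may assume
that $w$ is not a proper power. Let $u$ be its lexicographically least cyclic
permutation. Then $u^{k-1}$ occurs. Also $u$ is a Lyndon word, so distinct
occurrences of $u$ never overlap \citep[Chapter~5]{lothaire}, and the same is true
of $\bar u$. The word $\bar u$ is not a cyclic permutation of $u$: if $u=st$ and
$\bar u=ts$, then $t=\bar t$ and $s=\bar s$.

Take $\ell=|u|$, with anchors $uu$ and $\bar u\bar u$. Each anchor gives at most two
marks at distance less than $\ell$ from a seam. Thus $|\gamma|\le5$ and
$|B|\le5n$.

\emph{Runs.} Call a letter of $B$ \emph{positive} if its collared blocks spell
$u^3$, \emph{negative} if they spell $\bar u^3$, and \emph{neutral} otherwise. The
only anchors in $u^3$ are its prefix and its suffix, so $u^{k-1}$ gives $k-3$
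consecutive positive letters. Adjacent collared blocks share an anchor, so a
positive letter is never next to a negative one. For long $e$ we can therefore
write
\[
Y_e=r_0b_1r_1\cdots b_tr_t,
\]
where the $b_i$ are neutral, and each \emph{run} $r_i$ is a possibly empty string
of letters of one sign. Thus $h(r_i)=u^{\pm|r_i|}$.

Let $\Lambda$ consist of $0$ and the lengths of all runs. There are at most $2n$
initial and final runs. For any other run, apply Lemma~\ref{lem:straddle} to the
segment formed by $b_ir_ib_{i+1}$ and its collar. We get a factor $brb'$ of some
$Y_f\gamma Y_g$, with $b,b'$ neutral and $r$ a run of length $|r_i|$, which lies
in neither $Y_f$ nor $Y_g$. Each equation has at most $|\gamma|+1$ such factors.
Hence $|\Lambda|\le8n+1$.

\emph{Ports.} Form a weighted directed graph, not necessarily connected, whose
vertices we call ports. They are $\pin(e)$ and $\pout(e)$ for long $e$, and
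$\pin(b)$ and $\pout(b)$ for neutral $b$. The run $r_i$ of $Y_e$ gives an arrow
from $\pout(b_i)$ to $\pin(b_{i+1})$, weighted by its signed length. Here the
source is $\pin(e)$ if $i=0$, and the target is $\pout(e)$ if $i=t$. For each
equation $e=fg$, add an arrow of weight $0$ from $\pin(f)$ to $\pin(e)$ if $f$ is
long, and one from $\pout(g)$ to $\pout(e)$ if $g$ is long. Discard repeated
arrows. Walks may traverse arrows backwards, with the opposite weight. The weights
of the closed walks at a port $\pi$ form a subgroup $L(\pi)$ of $\mathbb Z$, which
depends only on the component of $\pi$.

Put $K=\max(5n,c)$. We claim that
\begin{equation}\label{eq:claim}
K!\in L(\pi)\quad\text{whenever a run longer than $K$ starts at }\pi.
\end{equation}
On each component choose a potential with values in $\mathbb Z/L(\pi)$, which
increases along each arrow by its weight. Give each occurrence of a letter in a
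run an \emph{address}. This consists of the component of the run, together with
the potential of its source plus the signed number of earlier letters in the run.
The address can equally be computed backwards from the target. Transfers between
$Y_f$ and $Y_e$ preserve addresses, by the first description, and transfers between
$Y_g$ and $Y_e$ do so by the second. By Lemma~\ref{lem:blocks}, all occurrences of
a letter have the same address. A run longer than $K$ repeats a letter at some
distance $d$ with $1\le d\le K$. Then $d\in L(\pi)$, which proves
\eqref{eq:claim}.

\emph{New exponents.} Consider these requirements on a function
$\nu:\Lambda\to\mathbb N$.
\begin{enumerate}
\item[(a)] If $x\le K$ then $\nu(x)=x$. Otherwise $\nu(x)>K$ and
$\nu(x)\equiv x\pmod{K!}$.
\item[(b)] If $x=y+z+d$ with $x,y,z\in\Lambda$ and $0\le d\le5$, then
$\nu(x)=\nu(y)+\nu(z)+d$.
\item[(c)] Statement \eqref{eq:claim} still holds when every weight $\pm x$ is
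replaced by $\pm\nu(x)$.
\end{enumerate}
The identity function satisfies them. In (c), the new group at $\pi$ is generated
by the weights $l_1,\dots,l_a$ of a set of fundamental cycles, which are linear
forms in the values of $\nu$. It contains $K!$ iff there are integers $z_i$ with
$l_i\mid z_i$ and $\sum z_i=K!$. So (a)--(c) form an existential formula with
addition and divisibility.

There are at most $8n+1$ values of $\nu$ and at most $12n$ ports, and (a) depends
only on numbers up to $K$ and residues modulo $K!$. The formula therefore belongs,
up to renaming, to a finite list computable from $n$ and $c$. Apply
Lemma~\ref{lem:dickson} to the whole list, let $k_0\ge0$ bound all entries of the
resulting vectors, and put $k=k_0+4$. There is then a $\nu$ satisfying (a)--(c)
with $\nu(x)\le\min(x,k_0)$ for all $x$. It decreases at least one run length,
since some run has length at least $k-3$.

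Obtain $Z_e$ from $h(Y_e)$ by replacing the factor $u^{\pm x}$ of each run by
$u^{\pm\nu(x)}$. This commutes with inversion. It preserves $\theta$ by (a), since
the powers of an element of our monoid are periodic, with period dividing $K!$,
from the $K$th onwards. Each run of $Y_f\gamma Y_g$ is made of at most one whole run
of $Y_f$, at most five letters of $\gamma$, and at most one whole run of $Y_g$.
So (b) gives $Z_e=Z_fh(\gamma)Z_g$, with the neutral letters matched as before.
Lemma~\ref{lem:rebuild} yields a solution $\rho'$ with $|\rho'|<|\rho|$.

\emph{Fullness.} Give $\pin(e)$ and $\pout(e)$ the states at the two ends of $Z_e$.
Give $\pin(b)$ and $\pout(b)$ the states at the two ends of any occurrence of $b$;
these are well defined by Lemmas~\ref{lem:blocks} and~\ref{lem:rebuild}. For an
arrow of weight $\pm x$, the element $u^{\pm\nu(x)}$ carries the state of the source
to that of the target. If $\nu(x)\ne x$, then $x>K$, and by (c) the state of the
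source is fixed by $u^{K!}$. By (a), $u^{\pm x}$ then also carries it to the state
of the target. Reading the original word $W_e$, one run or neutral letter at a
time, we find that $q_{\iota e}W_e=q_{\tau e}$. So $\rho'$ is full.
\end{proof}

\subsection{Scales}

\begin{proposition}\label{prop:scales}
One can compute $N_0$ from $n$ and $c$ such that, if $|\rho|>N_0$, then $\rho$ has
a shortening.
\end{proposition}
\begin{proof}
By Proposition~\ref{prop:powers} we may assume that no $W_e$ contains a $k$th
power. At \emph{scale} $\ell$, take as anchors the prefixes and suffixes of length
$2\ell$ of the words $W_e$. There are at most $2n$ anchors. An edge $e$ is long iff
$|W_e|\ge2\ell$, and then $|\alpha_e|=|\omega_e|=\ell$.

Two occurrences of an anchor in $W_e$ are more than $2\ell/k$ apart, since otherwise
the anchor would contain a $k$th power. It follows that $W_e$ has at most
$nk|W_e|/\ell$ marks, and that at most $2nk$ marks are at distance less than $\ell$
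from a given seam. Thus $|\gamma|\le2nk+1$ and $|B|\le n(2nk+1)$.

A segment of length $4\ell$ is linked to one which straddles the seam of some
$e=fg$. That segment contains the last $2\ell$ letters of $W_f$ or the first $2\ell$
letters of $W_g$. So every segment of length $4\ell$ contains an anchor. A collared
block without its first and last letters contains none, and therefore blocks have
length at most $2\ell+1\le3\ell$.

The \emph{signature} of a scale consists of:
\begin{itemize}
\item the set of long edges, the alphabet $B$ with its involution, and the word
$\gamma$ of each equation;
\item the first and last letters of each $Y_e$, or the fact that it is empty, and
the set of all two-letter factors of the words $Y_e$;
\item the values $\theta(\alpha_e)$, $\theta(\omega_e)$ and $\theta(h(b))$.
\end{itemize}
Up to renaming the letters, the number of signatures has a bound $T$ computable
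from $n$ and $c$. Put $N_0=2n(4nk)^T$. If $|\rho|>N_0$, some edge is long at each of
the scales $(4nk)^i$, $0\le i\le T$. Two of these scales, $\ell<\ell'$, have the
same signature. Identify their alphabets, and use primes for the words $Y'_e$ at
scale $\ell'$. The symbols $h,\alpha_e,\omega_e,Y_e$ refer to scale $\ell$.

Put $Z_e=h(Y'_e)$. Equality of the signatures gives all the hypotheses of
Lemma~\ref{lem:rebuild} at scale $\ell$, and so we get a solution $\rho'$. For long
$e$, the number $|Y'_e|+1$ counts the marks at scale $\ell'$. Hence
\[
|W'_e|\le3\ell\,(|Y'_e|+1)\le\frac{3\ell nk}{\ell'}\,|W_e|<|W_e|.
\]

It remains to prove fullness. By Lemma~\ref{lem:blocks} at scale $\ell'$, and
part~2 of Lemma~\ref{lem:rebuild}, all occurrences of a letter $b$ in the words
$Y'_e$ begin at the same state $q_b$. Let $e$ be long. If $Y_e$ is empty, so is
$Y'_e$, and $W'_e=W_e$. Otherwise write $Y_e=b_1\cdots b_t$. Then $Y'_e$ begins
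with $b_1$ and ends with $b_t$, and each $b_ib_{i+1}$ occurs in some $Y'_f$.
Consequently
\[
q_{\iota e}\alpha_e=q_{b_1},\qquad
q_{b_i}h(b_i)=q_{b_{i+1}},\qquad
q_{b_t}h(b_t)\omega_e=q_{\tau e}.
\]
So $q_{\iota e}W_e=q_{\tau e}$, and $\rho'$ is full.
\end{proof}

\section{Folding and Decidability}\label{sec:fold}
\subsection{Folded Labellings}

A labelling is \emph{folded} if distinct edges with the same origin have labels with
different first letters. A folded labelling sends reduced paths to reduced words,
and cyclically reduced closed paths to cyclically reduced words. In particular it
is injective on fundamental groups.

\begin{lemma}\label{lem:fold}
Let $\lambda_0$ be a labelling of a graph $D_0$ with at most $n$ edges. There are
labelled graphs $(D_i,\lambda_i)$, $0\le i\le t$, and full maps
$\kappa_i:D_i\to D_{i+1}$, such that $\lambda_t$ is folded,
$\lambda_i=\lambda_{i+1}\kappa_i$ letter for letter, each $\kappa_i$ sends edges to
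paths of length at most three, and each $D_i$ has at most $3n$ edges.
\end{lemma}
\begin{proof}
Suppose that edges $e\ne f$ have the same origin, and that their labels have a
nonempty longest common prefix $v$. There are three cases, up to symmetry.
\begin{enumerate}
\item Both labels are $v$. Identify $e$ with $f$.
\item The labels are $v$ and $vw$, with $w$ nonempty. Move the origin of $f$ to
$\tau e$, and relabel $f$ by $w$.
\item The word $v$ is a proper prefix of both. Merge the two initial parts into
one edge, labelled $v$, which leads to a new vertex. If $f=\bar e$, the label of
$e$ is $vw\bar v$ with $w$ nonempty, and this leaves a loop labelled $w$.
\end{enumerate}
Each step is a subdivision followed by a folding, and gives a map $\kappa_i$ as
required. The total length of the labels decreases, so the process ends with a
folded labelling.

A vertex created in case~3 has three outgoing labels with different first letters,
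because $v$ is maximal and the old labels are reduced. No step removes a letter
from the set of first letters at a vertex. Hence every vertex which is not the
image of a vertex of $D_0$ has degree at least three. Suppose that $D_i$ has $y$
such vertices and $m_i$ pairs of edges. Then $3y\le2m_i$. The rank of the
fundamental group never increases, so $m_i\le m_0+y$. Thus $m_i\le3m_0$.
\end{proof}

\subsection{The Decision Procedure}

\begin{theorem}\label{thm:bound}
Given a scenario $X$, paths $u_1,\dots,u_m$ and an adequate morphism $\mu$, one can
compute $N$ with the following property. For every assignment $\sigma$ there are a
folded labelling $\lambda$ of a graph $D$ and a full map $\chi:X\to D$ with
$|\chi|\le N$, such that the assignment $\sigma'=\lambda\chi$ satisfies
\begin{enumerate}
\item $C_{\sigma'}(p,q)=C_\sigma(p,q)$ for all vertices $p,q$;
\item $\mu(\sigma'(u_i))=\mu(\sigma(u_i))$ for all $i$, and
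$\mu(\core\sigma'(u_i))=\mu(\core\sigma(u_i))$ for closed $u_i$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $n,G,s,j$ from Lemma~\ref{lem:system}. Consider triples
$(D_0,\rho,\lambda_0)$, where $D_0$ has at most $n$ edges, $\rho:G\to D_0$ is a full
solution, and $\lambda_0$ is a labelling of $D_0$ with
\[
\mu\lambda_0\rho=\mu s,\qquad
C_{\lambda_0\rho}(p,q)=C_s(p,q)\quad\text{for all }p,q.
\]
Lemma~\ref{lem:hull}, applied to $s$, shows that there is such a triple. Choose one
with $|\rho|$ least.

We may assume that $\rho$ is tight. For if $\rho=\kappa\rho_0$ as in
Lemma~\ref{lem:hull}, then the values of $\lambda_0\kappa$ are nonempty factors of
the words $\lambda_0\rho(e)$, which are reduced by adequacy. So $\rho_0$ and
$\lambda_0\kappa$ give another triple, with $|\rho_0|\le|\rho|$.

Let $\theta(w)$ record $\mu\lambda_0(w)$, whether $w$ is empty, and whether it is a
nonempty reduced path, together with its first and last edges in that case. This is
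a morphism into a monoid with at most $c=|M|(n^2+2)$ elements. By \eqref{eq:full}, a
shortening of $\rho$ would give a smaller triple. So $|\rho|\le N_0$, by
Proposition~\ref{prop:scales}.

Now apply Lemma~\ref{lem:fold} to $(D_0,\lambda_0)$. The \emph{profile} of stage $i$
is the graph $D_i$, together with the values of $\mu\lambda_i$ on its edges and the
images in it of the vertices of $G$. The number of profiles up to isomorphism has a
computable bound $P$. Whenever two stages have isomorphic profiles, replace the maps
between them by the isomorphism. We end with a full map $\kappa:D_0\to D_t$ composed
of isomorphisms and at most $P$ of the $\kappa_i$. It satisfies
$\mu\lambda_t\kappa=\mu\lambda_0$, and it acts on the images of the vertices of $G$
as the original composite did.

The words $s'(e)=\lambda_t\kappa\rho(e)$ satisfy the equations, because the words
$\rho(e)$ do. Also $\mu s'=\mu s$, so they are nonempty and reduced. Put $D=D_t$,
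$\lambda=\lambda_t$ and $\chi=\kappa\rho j$. Then $|\chi|\le3^PN_0$.
Lemma~\ref{lem:system} shows that $\chi$ is full and that~2 holds. Finally, by
\eqref{eq:full},
\[
C_{\sigma'}(p,q)=C_{\lambda_t}(\chi p,\chi q)
=C_{\lambda_0}(\rho jp,\rho jq)=C_s(jp,jq)=C_\sigma(p,q).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:decide}
There is an algorithm which, given $\Sigma$, a scenario, and a condition in the
sense of Definition~\ref{def:condition}, decides whether some assignment satisfies
the condition, and finds one if so.
\end{theorem}
\begin{proof}
Let the $u_i$ be the paths in the condition, and let $\mu$ be an adequate morphism
which recognises all its rational sets. Suppose that $\sigma$ satisfies the
condition. Then so does the assignment $\lambda\chi$ of Theorem~\ref{thm:bound}.

For one edge of each pair in $D$, replace the label by a shortest word with the same
value under $\mu$. This word has length less than $|M|$. By adequacy we get a folded
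labelling $\lambda^*$ with $\mu\lambda^*=\mu\lambda$.

For any path $u$ of $X$, its reduced value under $\lambda\chi$ or $\lambda^*\chi$ is
obtained by reducing the path $\chi(u)$ and then substituting labels. For a closed
path, the core is obtained likewise from the cyclic reduction of $\chi(u)$. So the
two assignments give the same values of $\mu$ to all paths and cores, and they
satisfy the same statements of forms~1--3. For both of them the rank in form~4 is
that of $\pi_1(D)$.

Thus a satisfiable condition is satisfied by plans of length at most $N|M|$. We try
all such assignments. For a given assignment, forms~1--3 are decidable by Benois's
theorem, and form~4 by folding.
\end{proof}

\section{Applications}
\subsection{Homomorphisms with a Given Image}

\begin{corollary}\label{cor:epi}
Given a finitely presented group $\Gamma$, elements $g_i\in\Gamma$ and rational sets
$R_i\subseteq F$ for $1\le i\le m$, and a finitely generated subgroup $H\le F$, one
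can decide whether there is a homomorphism $\sigma:\Gamma\to F$ with image $H$ and
with $\sigma(g_i)\in R_i$ for all $i$. Any of these constraints may instead be placed
on $\core\sigma(g_i)$, and one may prescribe the rank of the image in place of the
image.
\end{corollary}
\begin{proof}
Use the scenario with one vertex and a loop for each generator. Require each
relator to have its value in $\{1\}$, and apply Theorem~\ref{thm:decide}.
\end{proof}

A homomorphism from a free group of rank $r$ to $F$ is injective iff its image has
rank $r$. So this also adds rational constraints to the solution of the monomorphism
problem by \citet{coh}.

\subsection{Automorphic Orbits}

\begin{corollary}\label{cor:orbit}
Let $F$ be free of any finite rank. Given $g_1,\dots,g_m\in F$ and rational sets
$R_1,\dots,R_m$, one can decide whether some automorphism $\phi$ has
$\phi(g_i)\in R_i$ for all $i$. In particular one can decide
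\begin{enumerate}
\item whether some automorphism takes a given element, or a given finitely generated
subgroup, into a given finitely generated subgroup;
\item whether some automorphism takes a given element to a positive word;
\item whether a given rational set contains a primitive element.
\end{enumerate}
\end{corollary}
\begin{proof}
A surjective endomorphism of $F$ is an automorphism, so we apply
Corollary~\ref{cor:epi} with $\Gamma=H=F$. Finitely generated subgroups and
$\Sigma^*$ are rational. The primitive elements form the orbit of a letter.
\end{proof}

\subsection{Boundary Links}

A link is a \emph{boundary link} if its components bound disjoint Seifert surfaces.
By \citet{smythe} and \citet{gutierrez}, a link with $r$ components is a boundary
link iff its group has a homomorphism to the free group on $a_1,\dots,a_r$ which
takes some meridian of the $i$th component to $a_i$, for each $i$.

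\begin{corollary}
One can decide whether a link diagram represents a boundary link.
\end{corollary}
\begin{proof}
Take the Wirtinger presentation, with a chosen meridian $g_i$ for each component.
A homomorphism as above is surjective and has $\core\sigma(g_i)=a_i$. Conversely,
suppose that $\sigma$ is surjective and $\sigma(g_i)=v_ia_iv_i^{-1}$. Choose $y_i$
with $\sigma(y_i)=v_i$. Then the meridian $y_i^{-1}g_iy_i$ is sent to $a_i$. So
Corollary~\ref{cor:epi} applies.
\end{proof}

\section{Davidson's Example}
\subsection{Excuses}

In the pattern of excuse which White takes from Davidson, an agent admits to one
action, is accused of another, and pleads ignorance of the fact that they were the
same. White reads this sameness as an equation between outcomes.

Suppose that the actions are reversible, and that we want to explain our observations
by $r$ such equations. Take a world $p$ and, for each $i\le r$, a world $q_i$ with
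two edges $x_i,y_i$ from $p$ to $q_i$. Require $\sigma(x_i)$ to lie in a rational set
of excusable plans, and $\sigma(y_i)$ in a rational set of blameworthy ones. By
Lemma~\ref{lem:entail}, the plans which provably lead from $p$ back to $p$ form the
group
\[
C_\sigma(p,p)=\langle\,\sigma(x_i)\sigma(y_i)^{-1}\mid 1\le i\le r\,\rangle.
\]
We ask that this group contain finitely many plans which were observed to return to
$p$, and that it miss a rational set of plans which are known not to. This is a
condition, so Theorem~\ref{thm:decide} either produces such an explanation or shows
that none exists.

\subsubsection{Evaluation}

White stresses that his equality holds between the values of actions, and not
between the actions themselves. That distinction accounts for both the proof and its
limits. Every word equation in our systems compares two paths with the same endpoints,
so it can be carried out as a folding, and it preserves the states of
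Lemma~\ref{lem:rebuild}. A requirement that the same unknown plan be performed at two
unrelated worlds does not have this property.

For this reason we have not decided the whole existential theory of a free group with
predicates $y\in\langle x_1,\dots,x_r\rangle$. Theorem~\ref{thm:decide} constrains the
consequences of all the hypotheses of a scenario together. It does not allow separate
conditions on the consequences of several overlapping sets of hypotheses. Nor have we
estimated the cost of the algorithm: we have shown only that its bounds are computable.

\end{document}
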